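\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathscr{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Pitman-Yor count-min sketches via sequential sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A count-min sketch stores a stream of tokens as a short array of hashed counts. Dolera, Favaro and Peluchetti (\textit{JMLR} 2023) found the posterior distribution of the frequency of a token, given the count in its bucket, when the stream is modeled through a Pitman-Yor process prior. The existing derivations rest either on sums over set partitions together with mixed moment formulae, or on Laplace transforms of completely random measures. We give a short proof that needs only exchangeability and the one-step predictive rule. Once the copies of the queried token are moved to the end of the stream, the numerator and the denominator of the posterior distribution come from a single array of probabilities, and this array obeys the triangular recursion of the generalized factorial coefficients. The proof covers the whole parameter range, and it also yields the posterior distribution given all the buckets of a hash function.
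\end{abstract}

\section{Introduction}\label{sec1}

The count-min sketch (CMS) of \citet{Cor05} hashes the tokens of a stream into a few buckets and keeps one counter per bucket. A point query asks how many times a given token has occurred. The counter of its bucket is only an upper bound for this frequency, since other tokens contribute to it as well. \citet{Cai18} treated the query as a problem of Bayesian nonparametric inference, and obtained its posterior distribution under a Dirichlet process (DP) prior. The resulting procedure is known as the CMS-DP. To accommodate power-law streams, \citet{Dol21} considered a normalized inverse Gaussian prior, and \citet{Dol23} a Pitman-Yor process (PYP) prior. The main theorem of the latter paper (Theorem 3 in the arXiv version) is an exact formula for the posterior distribution of a point query under the PYP prior, on which their CMS-PYP is built.

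The proof in \citet[Appendix B]{Dol23} writes the law of the stream as a mixture of measures indexed by set partitions. It removes the block of the queried token, identifies what is left as a sample from a second PYP with a shifted parameter, and evaluates mixed moments of both processes. For these steps it imports three results of \citet[Equation 3.3, Equation 3.5 and Proposition 3.1]{San06}. \citet{Fav22}, who condition on all the buckets, also rely on Sangalli's moment formula. A different route is due to \citet{Ber24}. For Poisson-Kingman priors, they express the posterior distribution given all the buckets as a ratio of integrals of derivatives of Laplace transforms, and they reach the PYP through its representation as a tilted stable random measure.

\subsection{Our contributions}

We give a ``sequential'' proof of the theorem of \citet{Dol23}, in which tokens are generated one at a time. It has two ingredients. First, we let the queried token and its copies arrive last. Their contribution is then one explicit product, and the shift in the prior's parameter reduces to the identity $(x)_{(k)}(x+k)=x(x+1)_{(k)}$ for rising factorials. Second, we record how many distinct types have fallen inside and outside the bucket. Adding a token changes the law of these two numbers by a two-term recursion, and one induction solves it. No sum over partitions, auxiliary prior, moment formula or Laplace transform is needed to pass from the predictive rule of the PYP to the theorem. That rule is standard, and it often serves as the definition of the model. We nevertheless derive it from the stick-breaking definition in a short appendix.

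The theorem is not new, and some of the ingredients have precedents. \citet{Dol23} already use exchangeability to fix the positions of the copies of the query, before expanding over partitions. The solution \eqref{eq:w} of our recursion is known as the joint law of customer and table counts in a Pitman-Yor restaurant with a discrete base distribution; see \citet{Teh06}, \citet[Section 8]{Bun12} and, for related formulae, \citet{Lij20}. What we add is the observation that, with the tokens in the right order, this elementary formula gives the entire posterior distribution.

\subsection{Organization of the paper}

Section \ref{sec2} sets up the problem, reorders the stream and treats the DP prior as a first example. Section \ref{sec3} states and proves the main theorem. Section \ref{sec4} discusses the scope of the argument, and Appendix \ref{app} derives the predictive rule.

\section{A ``sequential'' derivation of the CMS-DP}\label{sec2}

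Let $\nu$ be a non-atomic distribution on a space $\mathcal{V}$ of types, and let $P$ be a DP or a PYP with base distribution $\nu$. Given $P$, the tokens $X_{1},X_{2},\ldots$ are i.i.d.\ from $P$, so that they form an exchangeable sequence. For $m\geq1$, the stream is $X_{1:m}=(X_{1},\ldots,X_{m})$ and the queried token is $X_{m+1}$. The hash function $h:\mathcal{V}\to[J]=\{1,\ldots,J\}$ is independent of the tokens and strongly universal: the pair $(h(v),h(v'))$ is uniform on $[J]^{2}$ whenever $v\neq v'$. The point query and the hashed frequency are
\[
f=\#\{t\leq m: X_{t}=X_{m+1}\},\qquad C=\#\{t\leq m: h(X_{t})=h(X_{m+1})\}.
\]
We seek $\Pr[f=l\mid C=c]$ for $0\leq l\leq c\leq m$. Throughout, $p=1/J$, $q=1-p$ and $(x)_{(n)}=x(x+1)\cdots(x+n-1)$, with $(x)_{(0)}=1$. The case $J=1$ is allowed, with $c=m$ and $0^{0}=1$.

\subsection{Reordering the stream}

Let $B_{s}=h^{-1}(s)$ be the $s$-th bucket. Two independent draws from $\nu$ differ almost surely, so strong universality gives $\E[\nu(B_{s})]=p$ and $\E[\nu(B_{s})^{2}]=p^{2}$. Hence, almost surely,
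\begin{equation}\label{eq:bal}
\nu(B_{s})=p\qquad\text{for all }s\in[J].
\end{equation}
From now on we condition on $h$, which leaves the law of the tokens unchanged.

\begin{remark}
Both here and in \citet{Dol23}, the hash function enters only through \eqref{eq:bal}. Exact pairwise independence on a non-atomic space is an idealization, under which Fubini's theorem calls for an extension of the usual product space \citep{Sun06}. One may avoid it by taking \eqref{eq:bal} as the hypothesis. This includes perfectly random hashing: replace $\mathcal{V}$ by $\mathcal{V}\times[J]$, replace $\nu$ by its product with the uniform distribution, and let $h$ be the second coordinate.
\end{remark}

Fix a bucket $B$, and define the events
\begin{align*}
A_{a,b}&=\{X_{1},\ldots,X_{a}\in B,\ \ X_{a+1},\ldots,X_{a+b}\notin B\},\\
R_{l}&=\big\{X_{m-l+1}=\cdots=X_{m+1}\in B\setminus\{X_{1},\ldots,X_{m-l}\}\big\}.
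\end{align*}
Thus $R_{l}$ says that the last $l+1$ tokens are copies of one new type in $B$. According to which tokens of the stream lie in $B$, the event $\{C=c,\,X_{m+1}\in B\}$ splits into $\binom{m}{c}$ disjoint events, each equal to $A_{c+1,m-c}$ up to a permutation of the tokens. If we also specify which $l$ of those $c$ tokens equal $X_{m+1}$, then $\{f=l,\,C=c,\,X_{m+1}\in B\}$ splits into $\binom{m}{c}\binom{c}{l}$ disjoint events, each equal to $A_{c-l,m-c}\cap R_{l}$ up to a permutation. By exchangeability,
\begin{equation}\label{eq:ratio}
\Pr[f=l\mid C=c,\,X_{m+1}\in B]=\binom{c}{l}\frac{\Pr[A_{c-l,m-c}\cap R_{l}]}{\Pr[A_{c+1,m-c}]}.
\end{equation}
We will find that the right-hand side depends neither on $B$ nor on $h$. It therefore equals $\Pr[f=l\mid C=c]$.

\subsection{The CMS-DP}

Under the DP prior with mass $\theta>0$, the distribution of $X_{n+1}$ given $X_{1:n}$ is $(\theta\nu+\sum_{t\leq n}\delta_{X_{t}})/(\theta+n)$ \citep{Bla73}. This is the case $\alpha=0$ of \eqref{eq:pred} below. The next result is not needed in Section \ref{sec3}, but it shows the method in its simplest form.

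\begin{theorem}[\citealp{Cai18,Dol23}]\label{thm:dp}
If $P$ is a DP with mass $\theta>0$, then for $l=0,1,\ldots,c$
\[
\Pr[f=l\mid C=c]=\frac{\theta}{J}\,\frac{(c-l+1)_{(l)}}{(\frac{\theta}{J}+c-l)_{(l+1)}}.
\]
\end{theorem}

\begin{proof}
Multiplying successive predictive probabilities gives
\[
\Pr[A_{a,b}]=\frac{(\theta p)_{(a)}(\theta q)_{(b)}}{(\theta)_{(a+b)}},\qquad
\Pr[R_{l}\mid X_{1:m-l}]=\frac{\theta p\,l!}{(\theta+m-l)_{(l+1)}}.
\]
So \eqref{eq:ratio} equals $\theta p\binom{c}{l}l!\,(\theta p)_{(c-l)}/(\theta p)_{(c+1)}$, which is the stated expression.
\end{proof}

\section{A ``sequential'' derivation of the CMS-PYP}\label{sec3}

\subsection{The PYP prior}

Let $\alpha\in[0,1)$ and $\theta>-\alpha$. Take mutually independent random variables $W_{r}\sim\text{Beta}(1-\alpha,\theta+r\alpha)$ and $V_{r}\sim\nu$, for $r\geq1$. We write $P\sim\text{PYP}(\alpha,\theta;\nu)$ for the random probability measure that puts mass $W_{r}\prod_{s<r}(1-W_{s})$ at $V_{r}$ \citep{Pit97}. The DP is the case $\alpha=0$. We have $X_{1}\sim\nu$ and, if $X_{1:n}$ consists of $k$ distinct types $v_{1},\ldots,v_{k}$ with frequencies $n_{1},\ldots,n_{k}$, the predictive rule of \citet{Pit95} reads
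\begin{equation}\label{eq:pred}
\Pr[X_{n+1}\in\cdot\mid X_{1:n}]=\frac{\theta+k\alpha}{\theta+n}\,\nu(\cdot)+\sum_{r=1}^{k}\frac{n_{r}-\alpha}{\theta+n}\,\delta_{v_{r}}(\cdot).
\end{equation}
A proof is in Appendix \ref{app}. When $\theta\neq0$, the rule is also valid for $n=k=0$.

The posterior distribution involves the generalized factorial coefficients \citep[Chapter 2]{Cha05}, defined for $n,k\geq0$ by
\[
\C(n,k;\alpha)=\frac{1}{k!}\sum_{r=0}^{k}(-1)^{r}\binom{k}{r}(-r\alpha)_{(n)}.
\]
Note that $\C(0,k;\alpha)$ is $1$ for $k=0$ and $0$ otherwise. Passing from $n$ to $n+1$ multiplies the $r$-th term by $n-r\alpha=(n-k\alpha)+\alpha(k-r)$. Since $(k-r)\binom{k}{r}=k\binom{k-1}{r}$, we get the usual triangular recursion
\begin{equation}\label{eq:rec}
\C(n+1,k;\alpha)=(n-k\alpha)\,\C(n,k;\alpha)+\alpha\,\C(n,k-1;\alpha),
\end{equation}
where the last term is absent for $k=0$.

\subsection{The CMS-PYP}

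For integers $a,b\geq0$, set
\[
T_{\theta}(a,b)=\sum_{i=0}^{a}\sum_{j=0}^{b}\left(\frac{\theta}{\alpha}\right)_{(i+j)}\left(\frac{1}{J}\right)^{i}\left(1-\frac{1}{J}\right)^{j}\C(a,i;\alpha)\,\C(b,j;\alpha).
\]

\begin{theorem}[\citealp{Dol23}]\label{thm:pyp}
In the setting of Section \ref{sec2}, let $P\sim\text{\rm PYP}(\alpha,\theta;\nu)$ with $\alpha\in[0,1)$ and $\theta>-\alpha$. Then for $l=0,1,\ldots,c$
\begin{equation}\label{eq:main}
\Pr[f=l\mid C=c]=\frac{\theta}{J}\binom{c}{l}(1-\alpha)_{(l)}\,\frac{T_{\theta+\alpha}(c-l,\,m-c)}{T_{\theta}(c+1,\,m-c)}.
\end{equation}
If $\alpha=0$ or $\theta=0$, the right-hand side stands for its limit, which exists.
\end{theorem}

\begin{proof}
Suppose first that $\alpha\theta\neq0$.

\emph{Step i): adding one token.} Let $w_{a,b}(i,j)$ be the probability that $A_{a,b}$ occurs and that $X_{1:a+b}$ has $i$ distinct types in $B$ and $j$ distinct types outside $B$. We show by induction on $a+b$ that, for all $i,j\geq0$,
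\begin{equation}\label{eq:w}
w_{a,b}(i,j)=\frac{(\theta/\alpha)_{(i+j)}}{(\theta)_{(a+b)}}\,p^{i}q^{j}\,\C(a,i;\alpha)\,\C(b,j;\alpha).
\end{equation}
For $a=b=0$, both sides are $1$ if $i=j=0$ and $0$ otherwise. To compute $w_{a+1,b}(i,j)$, use exchangeability to move one of the $a+1$ positions assigned to $B$ to the end. The token in that position either repeats one of $i$ types in $B$, whose frequencies add up to $a$, or it is a new type that falls in $B$. By \eqref{eq:pred},
\begin{equation}\label{eq:wrec}
(\theta+a+b)\,w_{a+1,b}(i,j)=(a-i\alpha)\,w_{a,b}(i,j)+p\,\big(\theta+(i+j-1)\alpha\big)\,w_{a,b}(i-1,j),
\end{equation}
where the last term is absent for $i=0$. By the induction hypothesis, the right-hand side equals
\[
\frac{(\theta/\alpha)_{(i+j)}}{(\theta)_{(a+b)}}\,p^{i}q^{j}\,\big[(a-i\alpha)\,\C(a,i;\alpha)+\alpha\,\C(a,i-1;\alpha)\big]\,\C(b,j;\alpha),
\]
and the bracket is $\C(a+1,i;\alpha)$ by \eqref{eq:rec}. This gives \eqref{eq:w} for $(a+1,b)$. Swapping $B$ with its complement, and $p$ with $q$, gives it for $(a,b+1)$. Summing \eqref{eq:w} over $i$ and $j$, we obtain the denominator of \eqref{eq:ratio}:
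\begin{equation}\label{eq:den}
\Pr[A_{c+1,m-c}]=\frac{T_{\theta}(c+1,m-c)}{(\theta)_{(m+1)}}.
\end{equation}

\emph{Step ii): adding the query and its copies.} The event $R_{l}$ asks for a new type in $B$, followed by $l$ repetitions of it. If $X_{1:m-l}$ has $k$ distinct types, then \eqref{eq:pred} gives
\[
\Pr[R_{l}\mid X_{1:m-l}]=\frac{p\,(\theta+k\alpha)\,(1-\alpha)_{(l)}}{(\theta+m-l)_{(l+1)}}.
\]
Take $k=i+j$, multiply by $w_{c-l,m-c}(i,j)$, and sum over $i$ and $j$. As $(\theta/\alpha)_{(k)}(\theta+k\alpha)=\theta\,((\theta+\alpha)/\alpha)_{(k)}$, the result is
\begin{equation}\label{eq:num}
\Pr[A_{c-l,m-c}\cap R_{l}]=p\,\theta\,(1-\alpha)_{(l)}\,\frac{T_{\theta+\alpha}(c-l,m-c)}{(\theta)_{(m+1)}}.
\end{equation}
Substituting \eqref{eq:den} and \eqref{eq:num} in \eqref{eq:ratio} proves \eqref{eq:main}.

Finally, by \eqref{eq:pred} both probabilities on the right of \eqref{eq:ratio} are polynomials in $(\alpha,\theta,p)$ divided by $(\theta+1)_{(m)}$, and the one in the denominator is positive. Their ratio is therefore continuous on the whole parameter range, which settles the case $\alpha\theta=0$.
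\end{proof}

The proof accounts for each factor of \eqref{eq:main}. The binomial coefficient locates the copies of the query within its bucket. The first appearance of the queried type produces $\theta/J$ and turns $T_{\theta}$ into $T_{\theta+\alpha}$. Its $l$ repetitions produce $(1-\alpha)_{(l)}$. In the numerator, the indices $i$ and $j$ count the other types that do and do not collide with the query.

\section{Discussion}\label{sec4}

The recursion \eqref{eq:wrec} changes the counts of one set at a time, so the argument applies to $J$ buckets just as it does to one bucket and its complement. Let $\alpha\theta\neq0$, and write $|\mathbf{a}|$ for the sum of the entries of $\mathbf{a}=(a_{1},\ldots,a_{J})$. Prescribe a bucket for each of the first $|\mathbf{a}|$ tokens, with $a_{t}$ of them in $B_{t}$. Step i), with $|\mathbf{a}|$ and $|\mathbf{i}|$ in place of $a+b$ and $i+j$, shows that the prescription is met, with $i_{t}$ distinct types in $B_{t}$ for every $t$, with probability
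\[
\frac{1}{(\theta)_{(|\mathbf{a}|)}}\left[\left(\frac{\theta}{\alpha}\right)_{(|\mathbf{i}|)}J^{-|\mathbf{i}|}\prod_{t=1}^{J}\C(a_{t},i_{t};\alpha)\right].
\]
Let $T_{\theta}(\mathbf{a})$ be the sum of the bracket over $\mathbf{0}\leq\mathbf{i}\leq\mathbf{a}$, let $\mathbf{C}$ be the vector of all $J$ counters, and let $\mathbf{e}_{s}$ be the $s$-th unit vector. In the derivation of \eqref{eq:ratio} a multinomial coefficient now replaces $\binom{m}{c}$, and it cancels in the same way. Step ii) is unchanged. Hence
\[
\Pr[f=l\mid\mathbf{C}=\mathbf{c},\,h(X_{m+1})=s]=\frac{\theta}{J}\binom{c_{s}}{l}(1-\alpha)_{(l)}\,\frac{T_{\theta+\alpha}(\mathbf{c}-l\mathbf{e}_{s})}{T_{\theta}(\mathbf{c}+\mathbf{e}_{s})}.
\]
This is the posterior distribution that \citet[Section 2.6]{Ber24} obtain through the Poisson-Kingman representation.

Our argument uses the fact that the predictive rule of the PYP is linear in the frequencies, and we make no claim about the more general priors of \citet{Ber24}. Theorem \ref{thm:pyp}, like its original, concerns one hash function. Combining several of them is a separate problem, because the rows of the sketch are in general dependent \citep{Ber23}.

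\appendix

\section{Proof of Equation \eqref{eq:pred}}\label{app}

The rule is due to \citet{Pit95}. Elementary derivations from stick-breaking were given by \citet{Mil18} for the DP and by \citet{Law18} for the PYP. The one below conditions on the first stick, in the manner of \citet{Set94}.

Write $X_{t}=V_{Z_{t}}$, where the indices $Z_{t}$ are conditionally i.i.d.\ from the stick-breaking weights and independent of the $V_{r}$'s. Let $\pi$ be a partition of $n$ positions into blocks $\pi_{1},\ldots,\pi_{k}$ of sizes $n_{1},\ldots,n_{k}$. Let $e_{\theta}(\pi)$ be the probability that the ties among the corresponding $Z_{t}$'s form exactly $\pi$, and put
\[
g_{\theta}(\pi)=\frac{\prod_{s=1}^{k-1}(\theta+s\alpha)}{(\theta+1)_{(n-1)}}\prod_{r=1}^{k}(1-\alpha)_{(n_{r}-1)}.
\]
Both are taken to be $1$ for the empty partition. We have $0\leq g_{\theta}(\pi)\leq1$, because $g_{\theta}(\pi)$ is the product of the coefficients in \eqref{eq:pred} that are met when $\pi$ is built one position at a time. We prove that $e_{\theta}(\pi)=g_{\theta}(\pi)$ for all $\theta>-\alpha$, by induction on $k$.

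Let $k\geq1$. The positions with $Z_{t}=1$ form either the empty set or one block. The weights built from $W_{2},W_{3},\ldots$ are independent of $W_{1}$ and have parameter $(\alpha,\theta+\alpha)$. Since $\E[W_{1}^{u}(1-W_{1})^{n-u}]=(1-\alpha)_{(u)}(\theta+\alpha)_{(n-u)}/(\theta+1)_{(n)}$, it follows that
\[
(\theta+1)_{(n)}\,e_{\theta}(\pi)=(\theta+\alpha)_{(n)}\,e_{\theta+\alpha}(\pi)+\sum_{r=1}^{k}(1-\alpha)_{(n_{r})}(\theta+\alpha)_{(n-n_{r})}\,e_{\theta+\alpha}(\pi\setminus\{\pi_{r}\}).
\]
The same identity holds with $g$ in place of $e$: after division by $(\theta+1)_{(n-1)}g_{\theta}(\pi)$, it reads $\theta+n=(\theta+k\alpha)+\sum_{r}(n_{r}-\alpha)$. Subtract the two identities and set $d_{\theta}=e_{\theta}(\pi)-g_{\theta}(\pi)$. The sums cancel by the induction hypothesis, which leaves $d_{\theta}=\E[(1-W_{1})^{n}]\,d_{\theta+\alpha}$. Iterating $s$ times and using $|d_{\theta+s\alpha}|\leq1$, we get
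\[
|d_{\theta}|\leq\prod_{r=1}^{s}\E[1-W_{r}]=\prod_{r=1}^{s}\left(1-\frac{1-\alpha}{\theta+1+(r-1)\alpha}\right)\longrightarrow0\qquad\text{as }s\to\infty.
\]
So $e_{\theta}(\pi)=g_{\theta}(\pi)$.

The $V_{r}$'s are almost surely distinct and independent of the $Z_{t}$'s. Hence $X_{1:n+1}$ has the same ties as $Z_{1:n+1}$ and, given these ties, its distinct values in order of appearance are i.i.d.\ from $\nu$. The conditional probabilities, given $X_{1:n}$, that position $n+1$ joins the $r$-th block or opens a new one are thus ratios of values of $g_{\theta}$. They equal $(n_{r}-\alpha)/(\theta+n)$ and $(\theta+k\alpha)/(\theta+n)$, respectively, and in the second case the new value has distribution $\nu$. This is \eqref{eq:pred}.

\end{document}
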